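\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\providecommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE \bf Event-Triggered Tracking on Fixed Weight-Unbalanced
Digraphs:\\ Sampling Costs at Most $2n$ Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ single-integrator robots that follow a leader of bounded speed
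by a linear consensus law. Each robot broadcasts when its sampling error
reaches a threshold $g$. Known convergence radii multiply $g$ by a condition
number of the network, which is unbounded in the weights and can be
exponential in $n$ for unit weights. We prove that on every fixed digraph
rooted at the leader, with arbitrary positive weights, sampling adds at most
$2ng$ to the tracking error of any robot. The constant $2n$ is optimal when
messages may have errors up to an arbitrary fraction, less than one, of the
threshold. For exact messages the optimal constant lies between $n+1$ and
$2n$. The proof rests on an inequality for matrices with nonpositive
$\infty$-logarithmic norm. It also shows that the law of any
time-homogeneous continuous-time Markov chain with $N$ states travels a total
variation length of at most $N-1$.
\end{abstract}

\section{INTRODUCTION}
A robot team can follow a route that only one of its members knows, provided
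that the others keep steering toward their neighbors. The radio traffic that
this requires is expensive. Event-triggered control reduces it by letting a
robot stay silent until it has moved a distance $g$ from the last position
that it announced \cite{Seyboth,Survey}. To choose $g$, the designer has to
know how much accuracy this silence costs.

We consider this question for directed networks in which each robot weights
its neighbors as it pleases. Pabon, Cardona, Ospina, Calderon, and
Mojica-Nava \cite{Pabon} studied such weight-unbalanced networks with $n$
followers and a leader of speed at most $c_r$. Let $\bH$ be the follower
block of the Laplacian. Their main theorem assumes that the Euclidean
logarithmic norm $\mu_2(-\bH)$ is negative, and bounds the ultimate
disagreement by
\begin{equation}
\epsilon=\frac{(\sqrt n\norm{\bH}+\norm{\bH\one})\,g+\sqrt n\,c_r}
{|\mu_2(-\bH)|}.
\label{old}
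\end{equation}
The assumption can fail for two followers in a line. When it holds, the
coefficient of $g$ can still be arbitrarily large for fixed $n$.

Other analyses have a similar dependence on the weights. The ratio of the
Laplacian norm to a spectral gap appears in \cite{Seyboth} for undirected
graphs, in \cite{Kia} for weight-balanced digraphs, and in \cite{Ceragioli}
for quantized consensus on weight-balanced digraphs. In \cite{Garcia} and
\cite{Yang}, event-triggered consensus is obtained on digraphs that merely
have a spanning tree, again with constants that depend on the weights.
Recently, Gkesoulis \emph{et al.} \cite{Gkesoulis} treated a moving leader on
any rooted digraph with the same kind of trigger and a different, nonlinear
controller. Their radius is a weighted combination of the thresholds and
performance functions, divided by the smallest singular value of $\bH$. Thus,
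weakening the hypothesis of \cite{Pabon} to a spanning tree is within reach
of known methods. What we have not found in the literature is a bound on the
effect of the threshold that is uniform over weight-unbalanced digraphs.

This paper makes three contributions. First, for the control law of
\cite{Pabon} on any fixed digraph rooted at the leader, we show that the
ultimate error of robot $i$ is at most
\begin{equation}
c_r[\bH^{-1}\one]_i+2ng.
\label{new}
\end{equation}
The first term is the lag that is present even under continuous
communication. The second contains no weights, degrees, or eigenvalues.
Second, we prove the matrix inequality behind \eqref{new}: if the
$\infty$-logarithmic norm of a real matrix $\bA$ is nonpositive, the length
of each row of $e^{\bA t}$, viewed as a curve, is bounded by twice the
dimension. Third, we give lower bounds. The coefficient of $c_r$ cannot be
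reduced on any rooted digraph. The constant $2n$ is optimal for the class of
inexact messages that our theorem covers, and it is within a factor of two of
optimal for exact messages.

Several ingredients come from earlier work. The reduction to a convolution
follows \cite{Seyboth,Pabon}, and the treatment of communication errors as
worst-case bounded inputs appears in \cite{Frasca}. For reversible Markov
chains, the length bound can be read off from the theorem of Micchelli and
Willoughby \cite{MW} and its probabilistic interpretation \cite{Miclo}. That
route needs a symmetrizable matrix, which a digraph generally does not
provide. We use instead the $2\times2$ determinants of two solutions. They
are classical in the study of coincidences of Markov processes \cite{KM}, and
Lemma~\ref{wronski} is the logarithmic norm computation for second compound
matrices \cite{Muldowney} with the dissipation term retained. The new step is
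to pair a solution with all time shifts of its own derivative, which gives a
quadratic inequality for its length.

\textit{Notation}: Vectors and matrices are in bold, and $\one$ is a column
of ones. Robot states are row vectors. We write $\norm{\cdot}$ for the
Euclidean norm and its induced norm, and $\norm{\cdot}_\infty$ for the largest
absolute row sum. For a real matrix $\bA=(a_{kl})$, the logarithmic norm
$\mu_2(\bA)$ is the largest eigenvalue of $(\bA+\bA^\top)/2$, and
\[
\mu_\infty(\bA)=\max_k\Big(a_{kk}+\sum_{l\ne k}|a_{kl}|\Big).
\]
For $t\ge0$ we have $\norm{e^{\bA t}}\le e^{\mu_2(\bA)t}$ and
$\norm{e^{\bA t}}_\infty\le e^{\mu_\infty(\bA)t}$. We set $\sgn0=0$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\paragraph{Graph Theory}
The network is a fixed digraph $\mathcal D$ on $\{0,1,\dots,n\}$ without
self-loops. Vertex $0$ is the leader and has no incoming edges. If robot $i$
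listens to robot $j$, there is an edge $j\to i$ of weight $w_{ij}>0$;
otherwise $w_{ij}=0$. The in-degree is $d_i=\sum_jw_{ij}$, and the Laplacian
is
\[
\cL=\operatorname{diag}(d_i)-(w_{ij})=
\begin{bmatrix}0&\mathbf 0\\-\bH\one&\bH\end{bmatrix},
\]
with $\bH\in\mathbb R^{n\times n}$. In \cite{Pabon}, $\bH$ is written as
$\mathbf L+\alpha\mathbf M$ and $w_{i0}\in\{0,\alpha\}$. The matrix
$\bP(t)=e^{-\cL t}$ is nonnegative and has unit row sums.

We call $\mathcal D$ \emph{rooted} if each follower can be reached from $0$
by a directed path. In this case $\bH$ is a nonsingular M-matrix, so $-\bH$
is Hurwitz \cite{RenBeard}. For a follower $i$ we then define
\begin{align*}
\sigma_i(t)&=\sum_{j=1}^nP_{ij}(t)=[e^{-\bH t}\one]_i,\\
\tau_i&=\int_0^\infty\sigma_i(t)\,dt=[\bH^{-1}\one]_i.
\end{align*}
Since $\bH\one$ and $e^{-\bH t}$ are nonnegative, $\sigma_i$ is
nonincreasing, from $1$ to $0$. Let $n_i\le n$ be the number of followers
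that have a directed path to $i$, including $i$ itself.

\paragraph{System Model}
We use the team-level model of \cite{Pabon}, in which follower $i$ has state
$\bx_i\in\mathbb R^p$ and dynamics $\dot\bx_i=\mathbf u_i$. The leader moves
along the reference, $\bx_0=\bx_L$. Let $\hat\bx_i$ be the last value
broadcast by robot $i$, and let $\be_i=\hat\bx_i-\bx_i$ be its sampling
error.

Every robot, including the leader, broadcasts at $t=0$ and then whenever
$\norm{\be_i(t)}$ reaches a threshold $g(t)$. To allow for quantization or
measurement noise, we require only that
\begin{equation}
\norm{\be_i(t)}\le\theta g(t)\quad\text{just after $i$ broadcasts at $t$},
\label{msg}
\end{equation}
for a fixed $\theta\in[0,1)$. The exact messages of \cite{Pabon} are the case
$\theta=0$. An \emph{execution} is a closed-loop trajectory with any choice
of messages that satisfies \eqref{msg}.

\begin{problem}
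On an arbitrary rooted digraph, bound the tracking error caused by sampling
without using the weights.
\end{problem}

Such a bound is useful for design only if it is not too conservative, which
leads to a second question.

\begin{problem}
Determine how closely actual executions can approach this bound.
\end{problem}

\section{CONTROL DESIGN}
We first write the disagreement as a convolution and state the main theorem.
We then estimate the gain from the sampling errors, which is the central
step, and finally show that events do not accumulate.

\paragraph{Design of Control Law}
We keep the law of \cite{Pabon}. With the weights written out, it is
\begin{equation}
\dot\bx_i=-\sum_{j=0}^nw_{ij}(\hat\bx_i-\hat\bx_j),\qquad i=1,\dots,n.
\label{law}
\end{equation}
Let $\bd$ and $\be$ be the $(n+1)\times p$ matrices with rows
$\bd_i=\bx_i-\bx_L$ and $\be_i$. In particular, $\bd_0=\mathbf0$. With
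$\mathbf b=(0,1,\dots,1)^\top$, the identity $\cL\one=\mathbf 0$ gives
\begin{equation}
\dot\bd=-\cL(\bd+\be)-\mathbf b\,\dot\bx_L.
\label{ode}
\end{equation}
Since $\dot\bP=-\bP\cL$, variation of constants yields, for each follower,
\begin{equation}
\begin{split}
\bd_i(t)={}&\sum_{j=1}^nP_{ij}(t)\bd_j(0)
-\int_0^t\sigma_i(s)\,\dot\bx_L(t-s)\,ds\\
&+\sum_{j=0}^n\int_0^t\dot P_{ij}(s)\,\be_j(t-s)\,ds.
\end{split}
\label{conv}
\end{equation}
The first line is the disagreement under continuous, exact communication. The
second line is controlled by the \emph{sampling gain}
\[
\gamma_i=\sum_{j=0}^n\int_0^\infty|\dot P_{ij}(s)|\,ds.
\]

\paragraph{Stability Analysis}
The conditions on the threshold and the reference are those of \cite{Pabon}.

\begin{assumption}
The threshold $g:[0,\infty)\to(0,\infty)$ is continuous and bounded. The
reference is $C^1$, and $\norm{\dot\bx_L}\le c_r$.
\label{ass}
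\end{assumption}

Write $\bar g=\sup_tg(t)$, $g_\infty=\limsup_{t\to\infty}g(t)$, and
$\Delta_0=\max_j\norm{\bd_j(0)}$.

\begin{theorem}
Let $\mathcal D$ be rooted, with arbitrary weights, let $\theta\in[0,1)$, and
let Assumption~\ref{ass} hold. Every execution of \eqref{law} is defined for
all $t\ge0$ and has finitely many events in each bounded interval. For every
follower $i$,
\begin{align}
\norm{\bd_i(t)}&\le\sigma_i(t)\Delta_0+c_r\tau_i+\gamma_i\bar g,
\quad t\ge0,\label{transient}\\
\limsup_{t\to\infty}\norm{\bd_i(t)}&\le c_r\tau_i+\gamma_ig_\infty,
\label{radius}
\end{align}
and the sampling gain satisfies
\begin{equation}
\gamma_i\le2n_i\le2n.
\label{gain}
\end{equation}
\label{main}
\end{theorem}

\textit{Proof:} Let $\mathcal U$ consist of the leader and the $n_i$
followers that have a path to $i$. Every in-neighbor of a vertex of
$\mathcal U$ belongs to $\mathcal U$. Hence the principal submatrix
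$\cL_{\mathcal U}$ is a Laplacian of order $n_i+1$, and row $i$ of $\bP(t)$
is row $i$ of $e^{-\cL_{\mathcal U}t}$ padded with zeros.
Theorem~\ref{length} below, with $\bA=-\cL_{\mathcal U}$, gives \eqref{gain}.

As long as the execution exists, $\norm{\be_j(t)}\le g(t)$ for all $j$. The
three terms of \eqref{conv} therefore have norms at most
$\sigma_i(t)\Delta_0$, $c_r\tau_i$, and
\begin{equation}
\int_0^t\sum_{j=0}^n|\dot P_{ij}(s)|\,g(t-s)\,ds\le\gamma_i\bar g.
\label{third}
\end{equation}
This proves \eqref{transient} on the interval of existence. The last part of
this section deduces from it that events do not accumulate, so that this
interval is $[0,\infty)$. Finally, $\sigma_i(t)\to0$. By the reverse Fatou
lemma, with majorant $\bar g\sum_j|\dot P_{ij}|$, the upper limit of the
integral in \eqref{third} is at most $\gamma_ig_\infty$. This proves
\eqref{radius}. \hfill$\blacksquare$

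\textbf{Remark 1.} By \eqref{conv} and \eqref{third}, robot $i$ is at all
times within $2n_i\bar g$ of the position it would have under continuous,
exact communication. The transient term is also explicit. Monotonicity gives
$\sigma_i(t)\le\tau_i/t$, so $\norm{e^{-\bH t}}_\infty\le1/2$ at
$t=2\bar\tau$, where $\bar\tau=\max_j\tau_j$. Therefore
$\sigma_i(t)\le2^{-\lfloor t/(2\bar\tau)\rfloor}$.

\textbf{Remark 2.} Rootedness is necessary when $c_r>0$. A follower that
cannot be reached from the leader moves independently of the reference. It
cannot stay at a bounded distance from each of two references that move in
opposite directions.

\paragraph{Estimation of the Sampling Gain}
Every Laplacian satisfies $\mu_\infty(-\cL)=0$. This gives no decay rate, but
it does bound the distance that the rows of $\bP(t)$ travel.

\begin{theorem}
Let $\bA\in\mathbb R^{N\times N}$ satisfy $\mu_\infty(\bA)\le0$, and let
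$\by(t)$ be row $i$ of $e^{\bA t}$. The quantities
\[
\pi_j=\lim_{t\to\infty}y_j(t),\qquad
\ell_j=\int_0^\infty|\dot y_j(t)|\,dt
\]
exist and are finite, and $v_j=\ell_j+|\pi_j|$ satisfies
\begin{equation}
v_i^2+\sum_{j\ne i}(v_j-1)^2\le N.
\label{ball}
\end{equation}
Consequently, $\sum_jv_j\le2N-1$. If $-\bA$ is the Laplacian of any weighted
digraph, then
\begin{equation}
\sum_j\ell_j\le2(N-1).
\label{len}
\end{equation}
\label{length}
\end{theorem}

The proof uses the following estimate for the Wronskians of two solutions.

\begin{lemma}
Let $\mu_\infty(\bA)\le0$, and let the real row vectors $\by(t)$ and $\bz(t)$
solve $\dot\by=\by\bA$ and $\dot\bz=\bz\bA$. If $\by(0)$ is the $i$-th unit
vector, then
\[
\int_0^\infty\sum_j|\dot y_jz_j-y_j\dot z_j|\,dt\le\sum_{j\ne i}|z_j(0)|.
\]
\label{wronski}
\end{lemma}

\textit{Proof:} Put $D_{kl}=y_kz_l-y_lz_k$, so that $D_{kl}=-D_{lk}$ and
$D_{ll}=0$. The differential equations give
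\begin{align}
\dot D_{kl}&=\sum_ma_{mk}D_{ml}+\sum_ma_{ml}D_{km},\label{Ddot}\\
\dot y_lz_l-y_l\dot z_l&=\sum_ma_{ml}D_{ml}.\label{flux}
\end{align}
Let $V=\frac12\sum_{k\ne l}|D_{kl}|$, where the sum is over ordered pairs.
This function is locally Lipschitz, and $V(0)=\sum_{j\ne i}|z_j(0)|$. By
antisymmetry, the two sums in \eqref{Ddot} contribute equally to $\dot V$.
Thus, for almost every $t$,
\begin{align*}
\dot V&=\sum_l\sum_{k\ne l}\sgn(D_{kl})\sum_ma_{mk}D_{ml}\\
&\le\sum_l\sum_{k\ne l}\Big(a_{kk}|D_{kl}|
+\sum_{m\ne k,l}|a_{mk}||D_{ml}|\Big)\\
&=\sum_l\sum_{m\ne l}\Big(a_{mm}+\sum_{k\ne m,l}|a_{mk}|\Big)|D_{ml}|.
\end{align*}
The last bracket is at most $-|a_{ml}|$, because $\mu_\infty(\bA)\le0$. By
\eqref{flux},
\[
\dot V\le-\sum_l\sum_{m\ne l}|a_{ml}||D_{ml}|
\le-\sum_l|\dot y_lz_l-y_l\dot z_l|.
\]
Integrating and using $V\ge0$ proves the lemma. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{length}:} By Gershgorin's theorem, each
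eigenvalue of $\bA$ is zero or has negative real part. A zero eigenvalue is
semisimple, since $\norm{e^{\bA t}}_\infty\le1$. Hence $\by(t)$ converges to
a vector $\boldsymbol\pi$ with $\boldsymbol\pi\bA=\mathbf0$, and $\dot\by$
and $\ddot\by$ decay exponentially. In particular, each $\ell_j$ is finite.

For $0\le s\le t$, define
\[
F_j(s,t)=\dot y_j(s)\dot y_j(t)-y_j(s)\ddot y_j(t),
\]
and let $J_j=\int_0^\infty\!\int_s^\infty|F_j(s,t)|\,dt\,ds$. We bound these
integrals from above and from below.

For each $r\ge0$, the shifted derivative $\bz(s)=\dot\by(s+r)$ solves
$\dot\bz=\bz\bA$. Lemma~\ref{wronski} gives
\[
\int_0^\infty\sum_j|F_j(s,s+r)|\,ds\le\sum_{j\ne i}|\dot y_j(r)|.
\]
Integrating over $r$ and using Tonelli's theorem, we obtain
\begin{equation}
\sum_jJ_j\le\sum_{j\ne i}\ell_j.
\label{upper}
\end{equation}

For the lower bound, multiply $F_j(s,t)$ by
$\sgn\dot y_j(s)\,\sgn\dot y_j(t)$. For fixed $s$ and almost every $t\ge s$,
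\[
|F_j(s,t)|\ge|\dot y_j(s)||\dot y_j(t)|
-y_j(s)\sgn(\dot y_j(s))\frac{d}{dt}|\dot y_j(t)|.
\]
The integral of $\frac{d}{dt}|\dot y_j(t)|$ over $[s,\infty)$ is
$-|\dot y_j(s)|$. Hence
\[
\int_s^\infty\!|F_j(s,t)|\,dt\ge
|\dot y_j(s)|\int_s^\infty\!|\dot y_j(t)|\,dt+y_j(s)\dot y_j(s).
\]
Integration over $s$ gives
\begin{equation}
J_j\ge\tfrac12\ell_j^2+\tfrac12\big(\pi_j^2-y_j(0)^2\big).
\label{lower}
\end{equation}
Since $\sum_jy_j(0)^2=1$, \eqref{upper} and \eqref{lower} imply
\begin{equation}
\sum_j(\ell_j^2+\pi_j^2)\le1+2\sum_{j\ne i}\ell_j.
\label{quad}
\end{equation}

Now apply Lemma~\ref{wronski} to the constant solution $\bz=\boldsymbol\pi$.
This gives
\begin{equation}
\sum_j|\pi_j|\,\ell_j\le\sum_{j\ne i}|\pi_j|.
\label{cross}
\end{equation}
Adding twice \eqref{cross} to \eqref{quad} yields
$\sum_jv_j^2\le1+2\sum_{j\ne i}v_j$, which is \eqref{ball}. By the
Cauchy--Schwarz inequality,
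\[
v_i+\sum_{j\ne i}(v_j-1)\le\sqrt N\cdot\sqrt N,
\]
that is, $\sum_jv_j\le2N-1$. If $-\bA$ is a Laplacian, then $\boldsymbol\pi$
is a probability vector, and \eqref{len} follows. \hfill$\blacksquare$

\textbf{Remark 3.} The negative of a Laplacian is the generator of a Markov
chain. Thus \eqref{len} says that the law of an $N$-state chain has total
variation length $\frac12\int_0^\infty\sum_j|\dot y_j|\,dt\le N-1$. By
convexity, this holds for every initial law. No leader or connectivity is
needed in \eqref{len}. Hence, in the consensus system
$\dot{\mathbf X}=-\cL(\mathbf X+\be)$ on any fixed digraph with $N$ vertices,
errors with $\norm{\be_j}\le g$ move each agent at most $2(N-1)g$ from its
error-free trajectory.

\paragraph{Exclusion of Zeno Behavior}
Just after an event, all errors are strictly below the threshold. An
execution can therefore be continued event by event on a maximal interval
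$[0,T)$, and $T$ is finite only if the events of some robot accumulate at
$T$. On this interval, \eqref{transient} shows that $\bd+\be$ is bounded.
Since $\dot\bx_i=-[\cL(\bd+\be)]_i$ for the followers, the speeds of all
robots are bounded by a constant $S$. Consecutive event times $t_k<t_{k+1}$
of one robot then satisfy
\begin{equation}
g(t_{k+1})\le\theta g(t_k)+S\,(t_{k+1}-t_k).
\label{dwell}
\end{equation}
If $t_k\to T<\infty$, continuity gives $g(T)\le\theta g(T)$, which is
impossible. This completes the proof of Theorem~\ref{main}. No physical speed
limit on the followers was assumed.

When $g(t)\to g_\infty>0$, we can also bound the late inter-event times.
Insert the three terms of \eqref{conv} into
$\dot\bx_i=-[\cL(\bd+\be)]_i$. The initial term tends to zero. The reference
term contributes at most $c_r$, because
$[\cL\bP(s)\mathbf b]_i=-\dot\sigma_i(s)$ is nonnegative and has integral
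one. Every follower $j$ to which $i$ listens has $n_j\le n_i$. Hence the
sampling term and $\be$ together contribute at most $2d_i(2n_i+1)g_\infty$ in
the upper limit. If follower $i$ has infinitely many events, \eqref{dwell}
with this asymptotic speed bound gives
\[
\liminf_{k\to\infty}\,(t_{k+1}-t_k)\ge
\frac{(1-\theta)g_\infty}{c_r+(4n_i+2)d_ig_\infty}.
\]
The weights enter this bound only through the robot's own in-degree.

\section{WORST-CASE AND COMPARISON RESULTS}
We now construct executions that approach the bound of Theorem~\ref{main},
and then compare it with \eqref{old}. The results of this section are
analytical.

\paragraph{Worst-Case Executions}
The two terms of \eqref{new} are tested separately.

\begin{theorem}
Let $\theta\in[0,1)$ and $c_r>0$, and let the threshold $g>0$ be constant.

(i) On every rooted digraph, if the leader moves in a straight line at speed
$c_r$, then every execution and every follower satisfy
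\[
\limsup_{t\to\infty}\norm{\bd_i(t)}\ge c_r\tau_i-2g.
\]

(ii) For every $n\ge1$ and $\varepsilon>0$, there are weights on the path
$0\to1\to\dots\to n$ with $c_r\tau_n\le\varepsilon$, a reference satisfying
Assumption~\ref{ass}, and an execution such that
\[
\limsup_{t\to\infty}\norm{\bd_n(t)}\ge
\big(2+(n-1)(1+\theta)\big)g-\varepsilon.
\]
\label{sharp}
\end{theorem}

\textit{Proof:} (i) Let $\dot\bx_L=c_r\mathbf q$ with $\norm{\mathbf q}=1$.
Multiplying the follower rows of \eqref{ode} by $\bH^{-1}$ gives
\[
\bd_i+c_r\tau_i\mathbf q=\be_0-\be_i-\sum_{j=1}^n[\bH^{-1}]_{ij}\dot\bd_j.
\]
Average this identity over $[0,t]$. The average of the last sum tends to
zero, because $\bd$ is bounded. Since $\norm{\be_0-\be_i}\le2g$, the norm of
the average of $\bd_i$ has lower limit at least $c_r\tau_i-2g$. This proves
(i).

(ii) All motion takes place along one axis, so we use scalar states. Put
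$h=(1+\theta)g$, choose $0<\eta\le\min\{g/2,\varepsilon/(n+1)\}$, and set
$\xi_k=k(h-\eta)$. The leader starts at $0$ and broadcasts $0$. It then moves
smoothly and monotonically, at speed at most $c_r$, to $-g+\eta$, and stays
there. It never broadcasts again, so $\hat x_0\equiv\xi_0=0$.

Follower $k$ obeys $\dot x_k=w_k(\hat x_{k-1}-\hat x_k)$ and starts with
$x_k=\hat x_k=\xi_k$. When $x_k$ reaches $\hat x_k\pm g$, it broadcasts
$x_k\pm\theta g$, with the same sign. This satisfies \eqref{msg}. As in a
hysteretic quantizer \cite{Ceragioli}, $\hat x_k$ stays in $\xi_k+h\mathbb Z$
and changes by one step at a time, in the direction in which $x_k$ is moving.
The followers would move in the same way if the leader remained at $0$.
Applying \eqref{transient} and \eqref{gain} to that reference gives
$|x_k(t)|\le B:=nh+2ng$ for every choice of weights.

We choose $w_1,\dots,w_n$ in turn so that, for each $k$, there are
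arbitrarily late intervals of a fixed length $T_k>0$ on which
$\hat x_k=\xi_k$. This holds for $k=0$ with $T_0=1$. Suppose that it holds
for $k-1$. Set
\[
T_k=\frac{(1-\theta)g}{w_k(h-\eta)},
\]
and take $w_k\ge nc_r/\varepsilon$ so large that
$4B/(w_k\eta)+T_k<T_{k-1}$.

Consider an interval of length $T_{k-1}$ on which $\hat x_{k-1}=\xi_{k-1}$.
The two points of $\xi_k+h\mathbb Z$ adjacent to $\xi_{k-1}$ are
\[
\xi_k-h=\xi_{k-1}-\eta,\qquad \xi_k=\xi_{k-1}+h-\eta.
\]
Thus $x_k$ decreases while $\hat x_k\ge\xi_k$ and increases while
$\hat x_k\le\xi_k-h$, in both cases at speed at least $w_k\eta$. As
$|x_k|\le B$, neither phase can last longer than $2B/(w_k\eta)$. Hence,
within time $4B/(w_k\eta)$ of the start of the interval, $\hat x_k$ jumps
from $\xi_k-h$ to $\xi_k$. At that instant $x_k=\xi_k-h+g$. The message
$\xi_k$ is then held until $x_k$ has fallen to $\xi_k-g$. This is a distance
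$(1-\theta)g$, covered at speed $w_k(h-\eta)$, so it takes time $T_k$. The
induction is complete.

In particular, $x_n=\xi_n-h+g$ at arbitrarily late times. At such times,
\[
x_n-x_L=(n-1)h+2g-(n+1)\eta,
\]
which gives the stated bound. Finally,
$\tau_n=\sum_k1/w_k\le\varepsilon/c_r$. \hfill$\blacksquare$

Letting $\theta\to1$ and $\varepsilon\to0$ in (ii) shows that $2n$ cannot be
replaced by a smaller constant in Theorem~\ref{main}. It follows that the
constant in \eqref{len} is also optimal. For $\theta=0$, the construction
uses exactly the trigger and messages of \cite{Pabon} and approaches
$(n+1)g$. Linear growth in $n$ is therefore the true worst case of that
scheme.

\paragraph{Comparison with Earlier Radii}
Suppose that $\mu=\mu_2(-\bH)<0$, as in \cite{Pabon}. Then $\bH$ is
nonsingular, so $\mathcal D$ is rooted. The derivative $\dot\bP$ has follower
rows $[\,e^{-\bH t}\bH\one,\ -\bH e^{-\bH t}\,]$, and
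$\norm{e^{-\bH t}}\le e^{\mu t}$. Hence
\[
\tau_i\le\frac{\sqrt n}{|\mu|},\qquad
\gamma_i\le\frac{\norm{\bH\one}+\sqrt n\norm{\bH}}{|\mu|}.
\]
So, for each robot, \eqref{radius} never exceeds the radius \eqref{old}.
Three examples show the size of the improvement.

First, take the path $0\to1\to2$ with weights $1$ and $K$. The symmetric part
of $\bH$ has determinant $K-K^2/4$. The radius \eqref{old} diverges as $K$
increases to $4$, and its hypothesis fails for $K\ge4$. In particular, the
absence of directed cycles, which is proposed in \cite[Sec.~III]{Pabon} as a
sufficient condition, does not ensure $\mu_2(-\bH)<0$. Theorem~\ref{main}
gives the radius $(1+1/K)c_r+4g$ for every $K>0$.

Second, let $n\ge2$ and let all weights be one. Follower $k$ listens to robot
$k-1$ and, if $k<n$, also to robot $n$. Substitution in
$\bH\boldsymbol\tau=\one$ shows that $\tau_k=2^n-2^{n-k}$. All row sums of
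the nonnegative matrix $\bH^{-1}$ are thus at least $2^{n-1}$, so $\bH$ has
an eigenvalue in $(0,2^{1-n}]$. A radius obtained by dividing $g$ by the
decay rate of $e^{-\bH t}$, or by the smallest singular value of $\bH$, is
therefore at least $2^{n-1}g$. For a leader at rest, Theorem~\ref{main} gives
$2ng$. With $20$ followers, this is $40g$ instead of more than
$5\cdot10^5g$.

Third, take the ten-robot network simulated in \cite{Pabon}, with robots
$1,2,5,9$ connected to the leader, $\alpha=5$, $c_r=0.43$, and
$g_\infty=0.01$. The largest lag coefficient is
\[
\tau_4=\tfrac15+\tfrac1{2.25}+\tfrac1{1.5}+\tfrac1{3.15}<1.63,
\]
and $n_4=4$. The ten radii $c_r\tau_i+2n_ig_\infty$ are all below $0.79$, and
their Euclidean norm is below $1.44$. The radius reported in \cite{Pabon} for
the whole team is $9.2$.

\section{CONCLUSION}
For single-integrator robots under the law \eqref{law} on a fixed rooted
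digraph, the ultimate tracking error is at most a lag $c_r\tau_i$ plus $2n$
thresholds. The threshold can therefore be chosen from the size of the team
alone, and the weights can be tuned separately to reduce the lag. The
constant $2n$ is optimal over all $\theta\in[0,1)$. For exact messages we
have shown that the best constant lies in $[n+1,2n]$, and we leave its value
for $n\ge2$ open.

\end{document}
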